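# SINGLE-PATH OPTIMA OF QUASI-CONCAVE COST–RELIABILITY CRITERIA IN IDEAL SYSTEMS: INTEGER REDUNDANCY WITH A COMMON COMPONENT RELIABILITY $p\geq 1/2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Components that work independently with a common probability $p\geq 1/2$ are placed in parallel at the positions of a coherent system, in any whole numbers and at position-dependent unit costs. We show that if the system is ideal, as every two-terminal network is, then designs using a single minimal path suffice to minimise any nondecreasing quasi-concave function of cost and negative log-reliability. For an arbitrary coherent system we consider purchase cost plus expected failure penalty. The worst-case factor lost by allowing only single-path designs and the empty design is exactly the integrality gap of the cut-covering linear program. Thus the single-path property characterises ideal systems. An approximation algorithm is derived, together with exact algorithms for two special cases on two-terminal networks.

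## 1. Introduction

Suppose a coherent system has a finite set $E$ of positions, a family $\mathcal P$ of minimal paths and a family $\mathcal C$ of minimal cuts. A *design* is a vector $x$ of nonnegative integers. It places $x_e$ components in parallel at position $e$, each at cost $c_e>0$. Components work independently with a common probability $p=1-q$. **Throughout the paper, $1/2\leq p<1$ and there is no upper limit on $x_e$.** Let $R(x)$ be the system reliability and $L(x)=-\log R(x)$. We study the minimisation of $g(cx,L(x))$, where $g$ is quasi-concave and nondecreasing in each argument.

Prasad, Aneja and Nair [15] minimised such a function of two linear criteria. They used the fact that an extreme point is optimal, and that it is integral under total unimodularity. This allowed them to assign a given stock of components optimally to a system of two subsystems. We ask which systems, with any number of subsystems, admit an extreme point principle for integer redundancy. Here the second criterion is nonlinear, and its evaluation is #P-hard even for two-terminal networks (Valiant [16]; see Feng, Fu and Guo [8] for approximate evaluation).

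For a series system, the rule that minimises $cx+L(x)$ is classical (Barlow and Proschan [2]), while resource-constrained versions are NP-hard (Chern [5]). For general structures the usual methods are enumerative or heuristic; see Kuo and Prasad [12] and Yeh [17].

Call $x$ a *path design* if its support is a minimal path. For a positive vector $w$, write $w(S)=\sum_{e\in S}w_e$ and define

$$\tau(w)=\min_{P\in\mathcal P}w(P),\qquad \tau^*(w)=\min\{wf: f\geq0,\ f(C)\geq1\text{ for all }C\in\mathcal C\}.$$

The *integrality gap* is $\Gamma=\sup_{w>0}\tau(w)/\tau^*(w)$, and $1\leq\Gamma\leq|E|$. The system is *ideal* if $\Gamma=1$. The following systems are ideal (Lehman [13], Cornuéjols [7]):

- directed and undirected two-terminal networks;
- directed networks in which a root must reach every node;
- systems whose matrix of minimal cuts is totally unimodular;
- the dual of an ideal system, obtained by exchanging paths and cuts.

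In Section 2, we prove a lower bound on $cx+L(x)$ for every coherent system. For ideal systems a path design attains it, and it follows that path designs suffice for every $g$. Nothing is lost by rounding, even when the optimal design has only one or two components at each position.

In Section 3, we take $g$ to be purchase cost plus expected failure penalty. We show that allowing only path designs and the empty design loses a factor of exactly $\Gamma$ in the worst case. This gives the converse of the result of Section 2. We then develop algorithms that only evaluate the reliability of path designs. Section 4 examines the assumptions.

## 2. Minimisation of Bicriterion Quasi-Concave Function over Integer Designs

The problem of this section is:

$$\text{Minimise } g(cx,L(x)),\quad\text{subject to } x\geq0 \text{ integral},\ R(x)>0. \tag{$P_1$}$$

We first treat $g(z_1,z_2)=z_1+z_2$. Hölder's inequality divides this objective among the cuts of a fractional packing. The main work is to show that each cut receives at least its weight in the packing.

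### Preliminary Results

For $k\geq1$, let

$$a_k=-\log(1-q^k)=\sum_{i\geq1}q^{ki}/i,\qquad d_k=a_k-a_{k+1}.$$

The series shows that $a_{k+1}\leq qa_k$ and that $d_k$ decreases strictly to zero. Note that $d_1=\log(1+q)$. For a number $c>0$, define

$$\psi(c)=\min_{k\geq1}\,(kc+a_k).$$

The minimum is attained at $k$ when $d_k\leq c\leq d_{k-1}$, where $d_0=\infty$. Thus $\psi$ is a piecewise linear increasing bijection of $(0,\infty)$. At its breakpoints, put

$$\psi_k=\psi(d_k)=kd_k+a_k=(k+1)d_k+a_{k+1},\qquad \gamma_k=d_k/\psi_k.$$

For $k\geq2$, put

$$\eta_k=kd_{k-1}/a_k,\qquad r_k=\psi_{k-1}/\psi_k,\qquad \sigma_k=\gamma_k/\gamma_{k-1}.$$

**LEMMA 1.** *For $k\geq2$,*

(*i*) $kp/q\leq\eta_k\leq(k+1)p/q$, *so that $\eta_k$ is nondecreasing in $k$;*

(*ii*) $1<r_k\leq1/q$;

(*iii*) $\sigma_k=1-(r_k-1)/\eta_k$ *and* $2/3\leq\sigma_k<1$.

The proof is given in the Appendix.

If a subsystem has negative log-reliability $u$, one more component in parallel changes this value to

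$$\Phi(u)=-\log(p+qe^{-u}).$$

The function $\Phi$ is increasing and concave, and $u-\Phi(u)$ is increasing. Also $\Phi(\infty)=a_1$ and $\Phi(a_k)=a_{k+1}$.

We next express the worth of such a subsystem as a number of components. Define $J$ on $(0,a_1]$ by $J(a_k)=k$ and linear interpolation, and let

$$J(u)=\frac{1}{d_1}\log\Big(1+\frac qp e^{-u}\Big),\qquad a_1\leq u\leq\infty.$$

The definitions agree at $a_1$, and $J(\infty)=0$. The slope of $J$ on $[a_{k+1},a_k]$ is $-1/d_k$. The last piece is convex with initial slope $-q/((1+q)d_1)$. Hence $J$ is decreasing and convex.

**LEMMA 2.**

(*i*) $J(\Phi(u))\leq J(u)+1$ *for $0<u\leq\infty$.*

(*ii*) $J(r_ku)\leq\sigma_kJ(u)$ *for $k\geq2$ and $a_k\leq u\leq\infty$.*

*Proof.* (*i*) If $u\geq a_1$, then $\Phi(u)\in[a_2,a_1]$ and

$$J(\Phi(u))=1+(a_1-\Phi(u))/d_1=1+J(u).$$

Otherwise $u=\theta a_k+(1-\theta)a_{k+1}$ for some $k$ and $\theta\in[0,1]$. Concavity gives $\Phi(u)\geq\theta a_{k+1}+(1-\theta)a_{k+2}$. The value of $J$ at the last point is $J(u)+1$, and $J$ is decreasing.

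(*ii*) Write $r=r_k$ and $\sigma=\sigma_k$. First let $u=a_j$ with $2\leq j\leq k$. By Lemma 1, $a_j\leq ra_j\leq a_j/q\leq a_{j-1}$ and $\eta_j\leq\eta_k$. Therefore

$$J(ra_j)=j-\frac{(r-1)a_j}{d_{j-1}}=j\Big(1-\frac{r-1}{\eta_j}\Big)\leq j\sigma.$$

Next let $a_1\leq u<\infty$, and put $v=(q/p)e^{-u}\leq q$. Since $(1+v)\log(1+v)/v$ increases with $v$,

$$-\frac{J'(u)}{J(u)}=\frac{v}{(1+v)\log(1+v)}\geq\frac{q}{(1+q)d_1}.$$

By Lemma 1, $r-1=(1-\sigma)\eta_k\geq(1-\sigma)\,2d_1/a_2$. Integrating from $u$ to $ru$ gives

$$\log\frac{J(u)}{J(ru)}\geq\frac{(r-1)a_1q}{(1+q)d_1}\geq(1-\sigma)\frac{2qa_1}{(1+q)a_2}\geq\frac43(1-\sigma).$$

For $2/3\leq\sigma\leq1$, convexity gives $-\log\sigma\leq3\log(3/2)(1-\sigma)\leq\frac43(1-\sigma)$. So (*ii*) holds for $a_1\leq u<\infty$. It is trivial at $u=\infty$.

Finally, on $[a_{j+1},a_j]$ with $1\leq j<k$, the function $J(ru)-\sigma J(u)$ is convex. We have shown that it is nonpositive at both ends, so it is nonpositive throughout. ∎

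The next lemma is the required inequality for a single cut.

**LEMMA 3.** *Let $m\geq 1$, $0<c_1\leq\dots\leq c_m$ and $\ell_j=\psi(c_j)$. Define*

$$t_0=\infty,\qquad t_j=\Phi(\ell_jt_{j-1})/\ell_j,\quad j=1,\dots,m. \tag{1}$$

*Then*

$$t_m+\sum_{j=1}^m c_j/\ell_j\geq1. \tag{2}$$

*Proof. Case (i): every $c_j$ is one of the breakpoints $d_k$.*

If $a_{k+1}\leq\psi_kt\leq a_k$, then

$$\gamma_kJ(\psi_kt)=(kd_k+a_k-\psi_kt)/\psi_k=1-t.$$

By convexity, $\gamma_kJ(\psi_kt)\geq1-t$ for all $t>0$. Define

$$\Lambda_k(t)=\begin{cases}\gamma_kJ(\psi_kt)&\text{if }\psi_kt\geq a_k,\\ 1-t&\text{if }\psi_kt\leq a_k.\end{cases}$$

Then $1-t\leq\Lambda_k(t)\leq\gamma_kJ(\psi_kt)$ and $\Lambda_k(\infty)=0$. We claim that

$$\Lambda_{k-1}(t)\leq\Lambda_k(t)\quad(k\geq2), \tag{3}$$

$$\Lambda_k\big(\Phi(\psi_kt)/\psi_k\big)\leq\Lambda_k(t)+\gamma_k\quad(k\geq1). \tag{4}$$

Put $u=\psi_kt$. Suppose $u\geq a_k$. By Lemma 2(*ii*),

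$$\Lambda_{k-1}(t)\leq\gamma_{k-1}J(r_ku)\leq\gamma_kJ(u)=\Lambda_k(t).$$

By Lemma 2(*i*), the left side of (4) is at most $\gamma_kJ(\Phi(u))\leq\Lambda_k(t)+\gamma_k$.

Suppose $u\leq a_k$. For $k\geq 2$ we have $\psi_{k-1}t\leq a_k/q\leq a_{k-1}$, so both sides of (3) equal $1-t$. Also $\Phi(u)\leq a_k$, so (4) reduces to $u-\Phi(u)\leq d_k$. This holds because $u-\Phi(u)$ is increasing and equals $d_k$ at $a_k$. The claim is proved.

Write $c_j=d_{k_j}$, so that $k_1\geq\dots\geq k_m$. Induction using (3) and (4) gives $\Lambda_{k_j}(t_j)\leq\gamma_{k_1}+\dots+\gamma_{k_j}$. Since $\Lambda_{k_m}(t_m)\geq1-t_m$, we obtain (2).

*Case (ii): arbitrary costs.*

Use the variables $w_j=1/\ell_j$, so that $w_1\geq\dots\geq w_m$. Then $t_1=a_1w_1$ and $t_j=w_j\Phi(t_{j-1}/w_j)$. The function $w\Phi(t/w)$ is concave in $(t,w)$ and nondecreasing in $t$. Since $0\leq\Phi\leq a_1$, it extends continuously to $w=0$ with value zero. Hence $t_m$ is a continuous, concave, nonnegative function of $(w_1,\dots,w_m)\geq0$.

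Let $I_k=[1/\psi_{k-1},1/\psi_k]$, where $1/\psi_0=0$. For $w_j\in I_k$,

$$c_j/\ell_j=(1-a_kw_j)/k.$$

This is affine on $I_k$, and it takes the value 1 at $w_j=0$.

For each $j$, fix an interval $I_k$ containing the given $w_j$. Let the variables range over these intervals subject to $w_1\geq\dots\geq w_m$. On this polytope the left side of (2) is concave, so it is minimised at a vertex.

Every coordinate of a vertex is $0$ or some $1/\psi_k$. Indeed, all coordinates sharing any other value could be moved together slightly in either direction. If some coordinate is zero, one term of (2) equals 1 and the others are nonnegative. If no coordinate is zero, Case (*i*) applies. ∎

For the cost vector $c$, let $\psi(c)$ denote the vector $(\psi(c_e))_{e\in E}$. Consider a design $x$ with $R(x)>0$, so that every cut contains a component. Number all its components $1,\dots,n$ in nondecreasing order of cost. Let $c_i$ be the cost of component $i$ and $\ell_i=\psi(c_i)$. We write $i\in C$ if component $i$ is at a position of $C$. Let $t_C$ be the final value of recursion (1), applied in this order to the components in $C$.

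**LEMMA 4.** *If $\pi_C\geq0$ for $C\in\mathcal C$ and $\sum_{C\ni e}\pi_C\leq\psi(c_e)$ for $e\in E$, then*

$$L(x)\geq\sum_C\pi_Ct_C.$$

*Proof.* Consider only cuts with $\pi_C>0$. For $0\leq i\leq n$, let $t_C^{(i)}$ be the value of (1) after those components of $C$ that are numbered at most $i$. It is $\infty$ if there are none. Define

$$h_C^{(i)}=\begin{cases}1&\text{if a component of $C$ numbered above $i$ works},\\ \exp(-t_C^{(i)})&\text{otherwise,}\end{cases}$$

and let $H_i=\prod_C(h_C^{(i)})^{\pi_C}$. If the system works, then $H_0=1$. Hence $R(x)\leq\mathbf E H_0$. Also $H_n=\exp(-\sum_C\pi_Ct_C)$.

Let $\mathbf E_i$ denote expectation over the state of component $i$ alone. If $i\notin C$, then $h_C^{(i-1)}=h_C^{(i)}$ does not depend on that state. If $i\in C$, then

$$\mathbf E_i\big(h_C^{(i-1)}\big)^{\ell_i}=\big(h_C^{(i)}\big)^{\ell_i}.$$

Indeed, both sides equal 1 if a later component of $C$ works. Otherwise both equal $p+q\exp(-\ell_it_C^{(i-1)})$, by (1).

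The exponents $\pi_C/\ell_i$ for $C\ni i$ have sum at most 1. Hölder's inequality therefore gives

$$\mathbf E_i\prod_{C\ni i}\big(h_C^{(i-1)}\big)^{\pi_C}\leq\prod_{C\ni i}\Big[\mathbf E_i\big(h_C^{(i-1)}\big)^{\ell_i}\Big]^{\pi_C/\ell_i}=\prod_{C\ni i}\big(h_C^{(i)}\big)^{\pi_C}.$$

Thus $\mathbf E H_{i-1}\leq\mathbf E H_i$ for each $i$, and $R(x)\leq H_n$. ∎

### Optimality of Path Designs

**THEOREM 1.** *Let $1/2\leq p<1$. For every coherent system, every $c>0$ and every design $x$,*

$$cx+L(x)\geq\tau^*(\psi(c)).$$

*The minimum of $cy+L(y)$ over path designs $y$ is $\tau(\psi(c))$. In particular, if the system is ideal, a path design minimises $cx+L(x)$ over all designs.*

*Proof.* We may assume $R(x)>0$. By linear programming duality, there are numbers $\pi_C$ as in Lemma 4 with $\sum_C\pi_C=\tau^*(\psi(c))$. Then

$$cx=\sum_{i=1}^nc_i\geq\sum_{i=1}^n\frac{c_i}{\ell_i}\sum_{C\ni i}\pi_C=\sum_C\pi_C\sum_{i\in C}\frac{c_i}{\ell_i}.$$

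By Lemmas 4 and 3,

$$cx+L(x)\geq\sum_C\pi_C\Big(t_C+\sum_{i\in C}\frac{c_i}{\ell_i}\Big)\geq\sum_C\pi_C.$$

For a path design $y$ with support $P$, we have $cy+L(y)=\sum_{e\in P}(c_ey_e+a_{y_e})$. The least value of this sum is $\sum_{e\in P}\psi(c_e)$. ∎

**THEOREM 2.** *Let $1/2\leq p<1$, and let $x$ be a design with $R(x)>0$ in a coherent system with integrality gap $\Gamma$. There is a random path design $Y$, taking finitely many values, such that*

$$\mathbf E\,Y_e\leq\Gamma x_e\ \text{ for all }e,\qquad \mathbf E\,L(Y)\leq\Gamma L(x).$$

*If the system is ideal, then for every $c>0$ and every nondecreasing quasi-concave $g$ on $\mathbb R_+^2$, some value $y$ of $Y$ satisfies $g(cy,L(y))\leq g(cx,L(x))$.*

*Proof.* Let $S$ be the set of points $(y,L(y))$ with $y$ a path design. Let $D$ be the sum of its convex hull and the nonnegative orthant.

We first check that $D$ is closed. By Carathéodory's theorem, each term of a convergent sequence in $D$ dominates a convex combination of $|E|+2$ points of $S$. Pass to a subsequence along which the weights converge. Points whose weights have positive limits are bounded, since all coordinates are nonnegative. They may be taken to be constant, because bounded subsets of $S$ are finite. Dropping the other terms shows that the limit belongs to $D$.

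Suppose $\Gamma(x,L(x))\notin D$. Separation gives $c'\geq0$ and $\lambda\geq0$ with

$$\Gamma\,(c'x+\lambda L(x))<\inf_y\,(c'y+\lambda L(y)),$$

where $y$ ranges over path designs. A small increase of all coefficients preserves this inequality. After scaling, we may therefore assume $c'>0$ and $\lambda=1$. Theorem 1 now gives $\Gamma\tau^*(\psi(c'))<\tau(\psi(c'))$, contrary to the definition of $\Gamma$. This proves the first statement.

If $\Gamma=1$, monotonicity and quasi-concavity give

$$g(cx,L(x))\geq g(\mathbf E\,cY,\mathbf E\,L(Y))\geq\min_y g(cy,L(y)),$$

where $y$ ranges over the values of $Y$. ∎

### Special Case: Maximisation of Reliability under Imperfect Fault Coverage

In the imperfect coverage model (Amari, Dugan and Misra [1]), an uncovered fault in any component brings down the whole system. Suppose each component at position $e$ is independently free of such a fault with probability $\kappa_e\in(0,1)$. Given this, it works with the common probability $p\geq1/2$. The system survives with probability

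$$R(x)\prod_e\kappa_e^{x_e}=\exp\{-cx-L(x)\},\qquad c_e=-\log\kappa_e.$$

For an ideal system, Theorem 1 gives a most reliable design as follows. Let $k_e$ be the least $k\geq1$ with $\kappa_e(1-q^{k+1})\leq1-q^k$, that is, with $d_k\leq c_e$. Choose $P\in\mathcal P$ to maximise

$$\prod_{e\in P}\kappa_e^{k_e}(1-q^{k_e}),$$

and place $k_e$ components at each $e\in P$.

Since $d_k\leq a_k\leq2^{1-k}$ and $c_e\geq1-\kappa_e$, we have $k_e\leq2+\log_2(1/(1-\kappa_e))$. For rational data, all these products have polynomial length. On a two-terminal network, Dijkstra's method in multiplicative form therefore finds an exactly optimal design in polynomial time.

## 3. Minimisation of Expected Total Cost

Suppose a system failure incurs a penalty $V>0$. The problem of this section is:

$$\text{Minimise } T(x)=cx+V(1-R(x)),\quad\text{subject to } x\geq0\text{ integral}. \tag{$P_2$}$$

This corresponds to the concave function $g(z_1,z_2)=z_1+V(1-e^{-z_2})$, with designs of zero reliability now admitted. The best of those is the empty design, for which $T(0)=V$. Only finitely many designs have $cx\leq V$, so the minimum is attained. Denote it by $T^*$, and let $T^{\mathcal P}$ be the minimum over path designs and the empty design.

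### Preliminary Results

**THEOREM 3.** *Let $1/2\leq p<1$. For every coherent system,*

$$\sup_{c>0,\ V>0}\ T^{\mathcal P}/T^*=\Gamma.$$

*Proof.* Let $x$ be optimal for $P_2$. If $R(x)=0$, then $T^{\mathcal P}=T^*$. Otherwise take $Y$ from Theorem 2. By concavity of $1-e^{-z}$,

$$T^{\mathcal P}\leq\mathbf E\,T(Y)\leq\Gamma cx+V(1-e^{-\Gamma L(x)})\leq\Gamma\,T(x).$$

For the reverse inequality, fix $c>0$ and let $f$ attain $\tau^*(c)$. For a positive integer $k$, take $V=q^{-k}$ and $x_e=\lceil kf_e\rceil$. Every cut contains at least $k$ components, so $1-R(x)\leq|\mathcal C|q^k$. Hence

$$T^*\leq k\tau^*(c)+c(E)+|\mathcal C|.$$

A path design $y$ whose smallest positive entry is $j$ has $cy\geq j\tau(c)$ and $1-R(y)\geq q^j$. The same holds for the empty design with $j=0$. Putting $i=k-j$, we get

$$T^{\mathcal P}\geq k\tau(c)+\inf_{i\in\mathbb Z}\,\{q^{-i}-i\tau(c)\}.$$

The infimum is finite and independent of $k$. Letting $k\to\infty$ shows that the supremum is at least $\tau(c)/\tau^*(c)$, for every $c>0$. ∎

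**COROLLARY.** *For a coherent system and a fixed $p\in[1/2,1)$, the following are equivalent.*

(*i*) *The system is ideal.*

(*ii*) *For every $c>0$ and every nondecreasing quasi-concave $g$, restricting $P_1$ to path designs does not change its infimum.*

(*iii*) *For every $c>0$ and $V>0$, a path design or the empty design is optimal for $P_2$.*

*Proof.* Theorem 2 gives (*i*)⇒(*ii*). Taking $g=z_1+V(1-e^{-z_2})$ gives (*ii*)⇒(*iii*). Theorem 3 gives (*iii*)⇒(*i*). ∎

Suppose we have a routine which, for any $w>0$, returns a minimal path $P$ with $w(P)\leq\alpha\tau^*(w)$. For an ideal system, an exact minimum-weight path routine has $\alpha=1$. The following algorithm calls the routine on a geometric grid of weights, a standard device in quasi-concave minimisation (see Goyal and Ravi [11]). Let $0<\varepsilon\leq1$.

### Algorithm 1

*Step 0:* Set $y^*=0$ and $\lambda=V$.

*Step 1:* For each $e$, find the least $k_e\geq1$ with $\lambda d_{k_e}\leq c_e$. Set $w_e=k_ec_e+\lambda a_{k_e}$.

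*Step 2:* Obtain $P$ from the routine. Set $y_e=k_e$ for $e\in P$ and $y_e=0$ elsewhere. If $T(y)<T(y^*)$, set $y^*=y$.

*Step 3:* Replace $\lambda$ by $\lambda/(1+\varepsilon)$. If $\lambda\geq V\varepsilon/(1+\varepsilon)$, go to Step 1. Otherwise stop and return $y^*$.

### Validity of Algorithm

**THEOREM 4.** *Let $1/2\leq p<1$, and suppose the routine satisfies $w(P)\leq\alpha\tau^*(w)$. In exact arithmetic, Algorithm 1 makes $O(\varepsilon^{-1}\log(2/\varepsilon))$ calls to it and returns an integer design with $T(y^*)\leq\alpha(1+\varepsilon)T^*$.*

*Proof.* The number of calls follows from Step 3. Let $x$ be optimal and put $\mu=VR(x)$. If $R(x)\leq\varepsilon/(1+\varepsilon)$, then $T(0)=V\leq(1+\varepsilon)T^*$, which is enough since $\alpha\geq1$. Otherwise some iteration has $\mu\leq\lambda\leq(1+\varepsilon)\mu$.

The function $b(\lambda)=V-\lambda-\lambda\log(V/\lambda)$ is nonnegative and decreasing on $(0,V]$. The tangent inequality

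$$V(1-e^{-z})\leq\lambda z+b(\lambda)$$

holds for all $z$, with equality when $\lambda=Ve^{-z}$. In particular, $T^*=cx+\mu L(x)+b(\mu)$.

In the iteration under consideration, $w_e=\lambda\psi(c_e/\lambda)$. Theorem 1, applied to the costs $c/\lambda$, gives $\tau^*(w)\leq cx+\lambda L(x)$. Hence the design $y$ of Step 2 satisfies

$$T(y)\leq w(P)+b(\lambda)\leq\alpha\{cx+\lambda L(x)\}+b(\mu)\leq\alpha(1+\varepsilon)T^*.\qquad∎$$

Step 1 is short, since $k_e\leq2+\max\{0,\log_2(V/c_e)\}$.

### Special Case: Design of Networks

Let the positions be the links of a network. Theorem 4 applies in each of the following cases.

1. If a source must reach a sink, a shortest path routine gives the factor $1+\varepsilon$.
2. If a root must reach every node of a directed network, a minimum arborescence routine gives the factor $1+\varepsilon$.
3. Suppose $x_e$ independent attempts are made to destroy link $e$, each succeeding with probability $p\geq1/2$, and the penalty is paid if two given nodes remain connected. This is the dual of the first system. An optimal plan attacks a single minimal cut or does nothing, and a minimum cut routine gives the factor $1+\varepsilon$.
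4. If prescribed pairs of nodes of an undirected network must all be connected, the routine of Goemans and Williamson [10] has $\alpha=2$ and gives the factor $2(1+\varepsilon)$. This covers $k$-terminal and all-terminal reliability.

In the first case, $P_2$ can also be solved exactly. Let the costs be positive integers, and let $p$ and $V\geq1$ be rational. Removing one component from $e$ saves at least 1 and lowers $R$ by at most $2^{1-x_e}$. An optimal design therefore has $x_e\leq K=1+\lfloor\log_2V\rfloor$.

For integers $0\leq B\leq Kc(E)$, set $F(s,B)=1$ at the source $s$. For other nodes, set

$$F(v,B)=\max\{(1-q^k)F(u,B-kc_e): e=(u,v),\ 1\leq k\leq K,\ kc_e\leq B\},$$

an empty maximum being zero. Deleting a closed subwalk can only lower the cost and raise the product. So $F(v,B)$ is the greatest reliability of a path design from $s$ to $v$ with cost at most $B$ and entries at most $K$. If $s'$ is the sink, the Corollary gives

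$$T^*=\min_B\,\{B+V(1-F(s',B))\}.$$

Thus an optimum over all integer designs is found in time polynomial in the input length and $c(E)$.

## 4. Discussion

Bounds on network reliability from disjoint cuts are classical (Colbourn [6]). Finner's inequality [9] extends them to fractional packings in which all positions have the same capacity. Lemma 4 follows Finner's method of integrating one variable at a time, but uses mixed norms in the sense of Benedek and Panzone [3] to allow unequal capacities. The separation argument in Theorem 2 is the usual passage from an integrality gap to a convex combination (Carr and Vempala [4]). Lyons, Pemantle and Peres [14] obtained comparisons of a related kind, for expected passage times and flows. The principal new ingredient here is Lemma 3, which makes the bound exact for whole numbers of components.

The results concern quasi-concave criteria, and they do not extend to a hard budget. Take $p=1/2$ and a two-terminal network consisting of a direct link of unit cost 20 and a route of two links of unit cost 9 each. With a budget of 38, one component on every link gives reliability $5/8$. The best path design within this budget gives only $9/16$.

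The common reliability cannot be dropped either. Take two positions in parallel, with component reliabilities $0.9$ and $0.5$, unit costs 10 and 4, and $V=100$. One component at each position gives $T=19$. Every design using at most one position has $T\geq20$.

We have not settled whether the theorems hold for $p<1/2$. The present proof cannot cover all $p$, because Lemma 3 fails when $p$ is very small. For $m=2$, $c_1=d_2$ and $c_2=d_1$, the left side of (2) minus 1, multiplied by $\psi_1$, tends to $\log(24/25)<0$ as $p\to0$.

## APPENDIX

### Proof of Lemma 1

(*i*) The series for $a_k$ gives

$$qa_{k-1}-a_k=q^k\sum_{i\geq2}q^{(k-1)(i-1)}\,\frac{1-q^{i-1}}{i}.$$

Since $q\leq1/2$, we have $1-q^{i-1}=p(1+q+\dots+q^{i-2})\leq p\,i/2$. Using $q^k\leq a_k$ and $2^k-2\geq k$, we obtain

$$0\leq qa_{k-1}-a_k\leq q^k\,\frac p2\,\frac{q^{k-1}}{1-q^{k-1}}\leq\frac{pa_k}{2^k-2}\leq\frac{pa_k}{k}.$$

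Statement (*i*) now follows from

$$q\eta_k=kp+k(qa_{k-1}-a_k)/a_k.$$

(*ii*) Since $\psi$ is strictly increasing, $r_k>1$. By (*i*) and $d_k\geq pa_k$,

$$q\psi_{k-1}=a_k(q\eta_k+q)\leq a_k(kp+1)\leq kd_k+a_k=\psi_k.$$

(*iii*) We have $\gamma_{k-1}=(1-a_k/\psi_{k-1})/k$ and $\gamma_k=(1-a_k/\psi_k)/k$. Hence

$$\gamma_{k-1}-\gamma_k=\frac{a_k(r_k-1)}{k\psi_{k-1}}.$$

Division by $\gamma_{k-1}=d_{k-1}/\psi_{k-1}$ gives $\sigma_k=1-(r_k-1)/\eta_k<1$. Finally, by (*i*),

$$\frac1{\gamma_{k-1}}=k+\frac{k}{\eta_k}\geq\frac{k}{k+1}\Big(k+1+\frac qp\Big),\qquad \frac1{\gamma_k}=k+1+\frac{k+1}{\eta_{k+1}}\leq k+1+\frac qp.$$

Therefore $\sigma_k\geq k/(k+1)\geq2/3$. ∎
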